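# A Short Elementary Proof of the Relative Compression of PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) is routinely used to remove noise from data with community structure. Mukherjee, Deorkar and Zhang measure this effect by the *compression ratio*, the factor by which PCA shrinks the distance between two points. In a random vector mixture model, their main theorem bounds this ratio from below inside a community and from above across communities.

We give a short proof whose only tools are the singular value decomposition, Gaussian moments, and the inequalities of Jensen, Markov and Chernoff. Both bounds follow from one two-sided estimate with explicit constants, which needs neither a spectral gap nor a lower bound on the noise variance. We recover the theorem as printed, apart from one factor $\sqrt2$ that we show to be incorrect.

## 1 Introduction

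PCA replaces a high-dimensional dataset by its projection onto a few directions of largest variance. When the data consist of noisy copies of a small number of centers, this projection tends to discard most of the noise and keep the differences between the centers. Points of the same community therefore move much closer together than points of different communities.

Mukherjee, Deorkar and Zhang [MDZ22] made this precise without reference to any clustering algorithm. The proof of their main result [MDZ22, Theorem B.1] embeds the data in a larger symmetric matrix and then combines five imported results:

- the Davis–Kahan theorem;
- a Procrustes bound that aligns two eigenbases;
- an interlacing theorem for centered matrices;
- a projection lemma that rests on Talagrand's inequality;
- a norm bound for random matrices whose entries have small variance.

We prove the theorem without importing any of these.

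### 1.1 Contributions

**One estimate for all pairs.** We bound the reciprocal of the compression ratio. It lies in $[0,1]$, so fluctuations of the pre-PCA distance cost only an additive error. Intra-community and inter-community pairs are then covered by the same calculation.

**No gap and no symmetric embedding.** Every unit vector in the principal subspace is a linear combination of the centered data points with small coefficients. Deleting the noise from this combination leaves a vector in the span of the differences of the centers. This observation replaces the embedding and the first three results above. It also replaces the gap $s_{k-1}-s_k$ between singular values by the larger quantity $s_{k-1}$.

**Noise bounds from first principles.** We prove the versions of the last two results that we need, each by one moment computation. A reader who takes the tail bounds for granted, as [MDZ22] does, needs only Lemma 3.2 and Section 3.4.

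**Organization of the paper.** Section 2 gives the model and the results, and deduces the theorem of [MDZ22] from ours. Section 3 contains the proof. Section 4 treats spatially unique centers, and Section 5 lists two open questions.

### 1.2 Related Works

The closest work is [MDZ22], and we know of no other proof of its theorem. We keep its basic plan of comparing PCA with the projection defined by the centers.

**Subspace perturbation.** Lemma 3.2 is the exact low-rank case of Wedin's $\sin\Theta$ theorem [Wed72], where a direct argument suffices. Using the optimality of the truncated SVD to control what a projection discards follows McSherry [McS01] and Vu [Vu18]. Leave-one-out analyses [ZZ22, TWW23] give finer pointwise bounds under additional assumptions on the spectrum of the signal. In comparison, our argument is much shorter and allows arbitrary centers and community sizes.

**Tail bounds.** The statements of our probabilistic lemmas are known up to constants. Lemma 3.3 linearizes a quadratic form with an auxiliary Gaussian vector, as Hsu, Kakade and Zhang do [HKZ12]. Lemma 3.4 uses the idea of Bandeira and van Handel [BvH16] of comparing trace moments with those of a small Gaussian matrix. They estimate that matrix by Slepian's lemma and Gaussian concentration. We need only the order of magnitude, and obtain it from a chi-square moment.

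## 2 The mixture model and bounds on the compression ratio

Fix integers $n,d,k$ with $2\le k\le\min\{n,d+1\}$, a partition of $[n]$ into communities $V_1,\dots,V_k$, and centers $c_1,\dots,c_k\in\mathbb R^d$.

**Definition 2.1 (Random vector mixture model).** The dataset $X$ is the $d\times n$ matrix with columns $x_i=c_j+e_i$ for $i\in V_j$. The $dn$ coordinates of the noise vectors $e_i$ are independent with mean zero, and the law of $e_i$ depends only on its community. Every $x_i$ lies in $[-\alpha,\alpha]^d$ almost surely.

Let $Y$ be obtained from $X$ by subtracting the average column from every column. We write $s_t(\cdot)$ for the $t$-th largest singular value and $\|\cdot\|$ for the Euclidean or spectral norm.

**Definition 2.2 (Compression ratio).** Let $P$ be the orthogonal projection onto $k-1$ leading left singular vectors of $Y$, with ties broken arbitrarily. For $i\ne i'$, set
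$$
\Delta(i,i')=\frac{\|x_i-x_{i'}\|}{\|P(x_i-x_{i'})\|}\in[1,\infty],
$$
with value $\infty$ when the denominator vanishes.

The bounds involve the following parameters.

1. $\sigma^2$ is the largest variance of a noise coordinate, so $\sigma\le\alpha$. The average coordinate variance in $V_j$ is $\sigma_j^2$.
2. $\tau=\alpha\sqrt{\log n}$ and $\mathcal N=26\,\sigma\sqrt{d+n}$.
3. $L_{jj'}=\sqrt{\|c_j-c_{j'}\|^2+d(\sigma_j^2+\sigma_{j'}^2)}$ is the root mean square distance between distinct points of $V_j$ and $V_{j'}$.

**Theorem 2.3 (Main result).** Let $\varepsilon=\min\{1,\mathcal N/s_{k-1}(Y)\}$, with $\varepsilon=1$ if $s_{k-1}(Y)=0$. With probability at least $1-3/n$, all distinct $i\in V_j$ and $i'\in V_{j'}$, where $j=j'$ is allowed, satisfy
$$
-200\tau-\varepsilon L_{jj'}\;\le\;\frac{L_{jj'}}{\Delta(i,i')}-\|c_j-c_{j'}\|\;\le\;\sigma\sqrt{8k}+200\tau+\varepsilon L_{jj'}. \tag{1}
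$$

The bounds of [MDZ22] are weakenings of the two sides of (1).

**Corollary 2.4 ([MDZ22, Theorem B.1], corrected).** Let $\delta=s_{k-1}(Y)-s_k(Y)$ and $C_1=100$. With probability at least $1-3/n$, the following hold whenever $\delta>0$. Every pair inside $V_j$ satisfies
$$
\Delta(i,i')\ge\frac{\sqrt{2d\sigma_j^2-12\alpha\sqrt d\log n}}{2\sqrt2\left(\sigma\sqrt k+C_1\tau+\frac{2\mathcal N}{\delta}\sqrt{\sigma_j^2d+12\sqrt d\log n}\right)}, \tag{2}
$$
provided the numerator is real. Every pair $i\in V_j$, $i'\in V_{j'}$ with $j\neq j'$ satisfies
$$
\Delta(i,i')\le\frac{\sqrt{d(\sigma_j^2+\sigma_{j'}^2)+\|c_j-c_{j'}\|^2+12\alpha\sqrt d\log n}}{\|c_j-c_{j'}\|-2\left(\sigma\sqrt k+C_1\tau+\frac{2\mathcal N}{\delta}\sqrt{\|c_j-c_{j'}\|^2+2d\sigma^2+12\sqrt d\log n}\right)}, \tag{3}
$$
provided the denominator is positive.

*Proof.* We have $\varepsilon\le\mathcal N/\delta$. The upper bound in (1) for $j=j'$ and the lower bound for $j\ne j'$ give, respectively,
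$$
\Delta(i,i')\ge\frac{\sqrt{2d\sigma_j^2}}{\sigma\sqrt{8k}+200\tau+\frac{\mathcal N}{\delta}\sqrt{2d\sigma_j^2}},
\qquad
\Delta(i,i')\le\frac{L_{jj'}}{\|c_j-c_{j'}\|-200\tau-\frac{\mathcal N}{\delta}L_{jj'}},
$$
the second when its denominator is positive. Comparing term by term yields (2) and (3). ∎

The hypothesis $\sigma^2\ge C_1\log n/n$ of [MDZ22] is not needed.

**The factor $\sqrt2$.** Inequality (2) is exactly as printed in [MDZ22]. In the printed form of (3), the denominator is multiplied by $\sqrt2$, and that form is false for every choice of the constants.

To see this, take $k=2$, $\alpha=1$, $d=n$ even, and two equal communities. Let the centers be $\pm\frac12(1,\dots,1)$ and the noise coordinates be uniform on $\{\pm\frac14\}$. Then $\|c_1-c_2\|=\sqrt n$, and $\mathbb EY$ has rank one and norm $n/2$. By Lemma 3.4 the noise matrix has norm $O(\sqrt n)$ with probability at least $1-1/n$, and then $\delta=n/2-O(\sqrt n)$. The printed upper bound thus tends to $\sqrt{9/8}/\sqrt2=3/4$, whereas $\Delta\ge1$ always. The factor arises in [MDZ22, Lemma B.12], where the normalization $1/\sqrt2$ of the symmetric embedding is omitted from the signal term.

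**Bounds in terms of the centers.** Following [MDZ22], call the centers *$\gamma$-spatially unique* if each lies at distance at least $\gamma>0$ from the span of the others.

**Theorem 2.5 (Spatially unique centers).** Suppose the centers are $\gamma$-spatially unique and every community has at least $bn/k$ points, where $b>0$. Put $K=52\sqrt{(d+n)/(bn)}$. With probability at least $1-3/n$, all intra-community and inter-community pairs satisfy, respectively,
$$
\Delta(i,i')\ge\frac{\sigma_j\sqrt{2d}}{\sigma\sqrt{8k}+200\tau+K\sigma\sigma_jk\sqrt{2d}/\gamma},
\qquad
\Delta(i,i')\le\frac{L_{jj'}}{\|c_j-c_{j'}\|-200\tau-K\sigma kL_{jj'}/\gamma},
$$
whenever the denominators are positive.

The corresponding specialization [MDZ22, Theorem 2.5] is derived there, up to constant factors, for $b=\Omega(1)$, $n=\Omega(d)$ and $L_{jj'}^2=O(d(\sigma_j^2+\sigma_{j'}^2))$. In that regime $K=O(1)$ and we obtain the same bounds. The inter-community display printed there has $d^2$ for $d$ and drops the constant factors on the subtracted terms. We keep those factors.

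## 3 Proof of the primary theorem

### 3.1 Notation

Let $E=X-\mathbb EX$ be the noise matrix and $H=I-\frac1n\mathbf 1\mathbf 1^T$ the centering projection, so that $Y=XH$. All projections are orthogonal, and $R^\perp=I-R$. For distinct $i\in V_j$ and $i'\in V_{j'}$, we write
$$
z=x_i-x_{i'}=v+w,\qquad v=c_j-c_{j'},\qquad w=e_i-e_{i'},\qquad L=L_{jj'}.
$$

### 3.2 Distances before PCA

We use Chernoff's bound in the following standard form. If $T$ is a sum of independent $[0,1]$-valued variables and $\mu=\mathbb ET$, then $\Pr[|T-\mu|\ge x]\le2e^{-x^2/(2\mu+x)}$ for $x>0$.

**Lemma 3.1.** With probability at least $1-2n^{-3}$, we have $\big|\|z\|-L\big|\le6\tau$.

*Proof.* Take $T=\|z\|^2/(4\alpha^2)$, so that $\mu=L^2/(4\alpha^2)$. Let $t=3\sqrt{\log n}$ and $m=\max\{t,\sqrt\mu\}$. If $|\sqrt T-\sqrt\mu|\ge t$, then $|T-\mu|\ge tm$. Since $2\mu+tm\le3m^2$, this has probability at most $2e^{-t^2/3}=2n^{-3}$. ∎

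### 3.3 Distances after PCA

**Overview.** We first show that $P$ is close to any projection of the same rank that nearly preserves the data. We then bound the noise that survives a fixed projection, and finally the norm of $E$.

#### 3.3.1 Comparing two projections

**Lemma 3.2.** Let $P$ project onto $r$ leading left singular vectors of a matrix $A$, and let $Q$ be any projection of rank $r$. Then
$$
s_r(A)\,\|P-Q\|\le\|Q^\perp A\|\qquad\text{and}\qquad\|P^\perp A\|\le\|Q^\perp A\|.
$$

*Proof.* The second inequality holds because the truncated SVD $PA$ is a best approximation to $A$ of rank at most $r$.

For the first, assume $s_r(A)>0$. Every unit vector in the range of $P$ equals $Aa$ for some $a$ with $\|a\|\le1/s_r(A)$. Hence $\|Q^\perp P\|\le\|Q^\perp A\|/s_r(A)$.

Let the columns of $U$ and $W$ be orthonormal bases of the ranges of $P$ and $Q$. As $W^TU$ is square, both $\|Q^\perp P\|^2$ and $\|P^\perp Q\|^2$ equal $1-s_r(W^TU)^2$. So for every $x$,
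$$
\|(P-Q)x\|^2=\|PQ^\perp x\|^2+\|P^\perp Qx\|^2\le\|Q^\perp P\|^2\big(\|Q^\perp x\|^2+\|Qx\|^2\big)=\|Q^\perp P\|^2\|x\|^2. \qquad ∎
$$

#### 3.3.2 Noise under a fixed projection

**Lemma 3.3.** Let $R$ be a deterministic projection of rank $r$. With probability at least $1-n^{-3}$, we have $\|Rw\|\le\sigma\sqrt{8r}+14\tau$.

*Proof.* Rescale so that $32\alpha^2=1$. Let $u=w-w'$, where $w'$ is an independent copy of $w$. The coordinates $u_\ell$ are independent and symmetric, with $u_\ell^2\le\frac12$ and $\mathbb Eu_\ell^2\le4\sigma^2$. The matrix $M=R\operatorname{diag}(u_\ell^2)R$ has its eigenvalues in $[0,\frac12]$. For an independent standard Gaussian vector $g$,
$$
\begin{aligned}
\mathbb Ee^{\|Rw\|^2/2}&=\mathbb Ee^{\langle Rg,w\rangle}\le\mathbb Ee^{\langle Rg,u\rangle}\le\mathbb Ee^{g^TMg/2}=\mathbb E\det(I-M)^{-1/2}\\
&\le\mathbb E\,2^{\operatorname{tr}M}\le\prod_\ell\big(1+R_{\ell\ell}\,\mathbb Eu_\ell^2\big)\le e^{4\sigma^2r}.
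\end{aligned}
$$
The first two inequalities use Jensen's inequality and $\cosh x\le e^{x^2/2}$. The next two use $(1-x)^{-1/2}\le2^x\le1+x$ on $[0,\frac12]$. By Markov's inequality, $\|Rw\|^2\le8\sigma^2r+6\log n=8\sigma^2r+192\tau^2$ with probability at least $1-n^{-3}$. ∎

#### 3.3.3 Spectral norm of the noise

**Lemma 3.4.** With probability at least $1-1/n$, we have $\|E\|\le\mathcal N+51\tau$.

*Proof.* Rescale so that $2\alpha=1$, and put $p=\lceil\log n\rceil$ and $D=2\sigma^2(d+n)$. Let $F=X-X'$, where $X'$ is an independent copy of $X$. The entries of $F$ are independent and symmetric, lie in $[-1,1]$, and have variance at most $2\sigma^2$. Jensen's inequality gives $\mathbb E\|E\|^{2p}\le\mathbb E\|F\|^{2p}\le\mathbb E\operatorname{tr}(F^TF)^p$.

Expand the trace over closed walks of length $2p$ that start at a column and alternate between columns and rows. Only *even* walks contribute, namely those using each edge an even number of times. An even walk on $m+1$ vertices has at least $m$ distinct edges. Hence $m\le p$, and the walk contributes at most $(2\sigma^2)^m$.

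Group the even walks into *shapes* $S$ by identifying walks that differ by a relabeling of rows and of columns. A shape with $m(S)+1$ vertices has at most $n(d+n)^{m(S)}$ labelings. Therefore
$$
\mathbb E\|E\|^{2p}\le n\sum_SD^{m(S)}\le n\,(1+D/p)^p\sum_Sp^{m(S)}. \tag{4}
$$

To bound the last sum, make the same expansion for a $2p\times2p$ matrix $G$ of independent standard Gaussians. A shape uses at most $p$ rows and $p$ columns, so it has at least $p^{m(S)}$ labelings in $G$, each contributing at least $1$. Thus $\sum_Sp^{m(S)}\le\mathbb E\operatorname{tr}(G^TG)^p$.

Let $h\in\mathbb R^{2p}$ be an independent standard Gaussian vector. Given $G$, the variable $\|Gh\|^{2p}$ has the law of $(\sum_ts_t(G)^2h_t^2)^p\ge\sum_ts_t(G)^{2p}h_t^{2p}$, and $\mathbb Eh_t^{2p}\ge p!\ge(p/e)^p$. Given $h$, the vector $Gh$ is $\|h\|$ times a standard Gaussian vector. Together these give
$$
(p/e)^p\,\mathbb E\operatorname{tr}(G^TG)^p\le\mathbb E\|Gh\|^{2p}=\big(\mathbb E\|h\|^{2p}\big)^2=\prod_{t=0}^{p-1}(2p+2t)^2\le(4p)^{2p}.
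$$

So (4) is at most $n\,(16e(D+p))^p$. By Markov's inequality, $\|E\|^2\le16e^3(D+p)$ except with probability at most $ne^{-2p}\le1/n$. Since $p\le2\log n=8\tau^2$, this bound is at most $\mathcal N^2+(51\tau)^2$. ∎

### 3.4 Proof of Theorem 2.3

Fix a deterministic projection $Q$ of rank $k-1$ whose range contains all the differences $c_j-c_{j'}$. For every pair, apply Lemma 3.1, and apply Lemma 3.3 both to $Q$ and to the projection $R$ onto the span of $v$. Together with Lemma 3.4, the total failure probability is at most $\binom n2\cdot4n^{-3}+1/n\le3/n$. Assume that none of these estimates fails.

Fix a pair and put $\rho=1/\Delta(i,i')\in[0,1]$, so that $\|Pz\|=\rho\|z\|$. If $\varepsilon=1$, then (1) holds because $\rho L$ and $\|v\|$ both lie in $[0,L]$. So assume $\varepsilon=\mathcal N/s<1$, where $s=s_{k-1}(Y)$.

The columns of $(\mathbb EX)H$ lie in the range of $Q$. Hence $\|Q^\perp Y\|=\|Q^\perp EH\|\le\|E\|$, and Lemma 3.2 gives
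$$
\|P-Q\|\le\|E\|/s,\qquad\|(P-Q)Y\|=\|Q^\perp Y-P^\perp Y\|\le2\|E\|. \tag{5}
$$
Since $z$ is a difference of two columns of $Y$, it equals $Ya$ with $\|a\|=\sqrt2$. Using both parts of (5),
$$
\|Pz-Qz\|\le(\mathcal N+51\tau)\min\{\|z\|/s,\,3\}\le\varepsilon\|z\|+153\tau.
$$
Next, $Qv=Rv=v$, $\|Qz\|\ge\|Rz\|$ and $\sigma\sqrt8\le4\tau$, so
$$
\|v\|-18\tau\le\|Qz\|\le\|v\|+\sigma\sqrt{8k}+14\tau.
$$
Combining the last two displays,
$$
(\rho+\varepsilon)\|z\|\ge\|v\|-171\tau,\qquad(\rho-\varepsilon)\|z\|\le\|v\|+\sigma\sqrt{8k}+167\tau.
$$
As $|\rho\pm\varepsilon|\le2$, replacing $\|z\|$ by $L$ changes each left side by at most $12\tau$. This proves (1). ∎

## 4 Spatially unique centers and proof of Theorem 2.5

Let $\bar Y=\mathbb EY$. The vectors $y\in\mathbb R^n$ that sum to zero and are constant on each community form a space of dimension $k-1$. For such a vector, put $a_j=\sum_{i\in V_j}y_i$. Then
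$$
\|\bar Yy\|=\Big\|\sum_ja_jc_j\Big\|\ge\gamma\max_j|a_j|,\qquad\|y\|^2=\sum_j\frac{a_j^2}{|V_j|}\le\frac{k^2}{bn}\max_ja_j^2.
$$
Hence $s_{k-1}(\bar Y)\ge\gamma\sqrt{bn}/k$. In particular, $Q$ projects onto the $k-1$ leading left singular vectors of $\bar Y$. Applying Lemma 3.2 to $\bar Y$, with the roles of the projections exchanged, and then to $Y$, we get
$$
s_{k-1}(\bar Y)\,\|P-Q\|\le\|P^\perp\bar Y\|\le\|P^\perp Y\|+\|E\|\le2\|E\|.
$$
So (5) also holds with $s=\gamma\sqrt{bn}/(2k)$. Section 3.4 used $s$ only through (5), so (1) holds with $\varepsilon=\min\{1,K\sigma k/\gamma\}$. Solving for $\Delta(i,i')$ gives both bounds. ∎

## 5 Future directions

We have derived the relative compression of PCA from one deterministic comparison and three elementary tail bounds. Two questions raised in [MDZ22] lie beyond this argument.

i) The term $\varepsilon L_{jj'}$ allows the noise to point in the worst direction for $P-Q$. Leave-one-out methods avoid this loss under further assumptions. Is there an equally short argument that avoids it in the present generality?

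ii) The proof uses exactly $k-1$ principal components. Does a comparable intra-community bound hold for all pairs when a few more components are kept?

## References

[BvH16] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44(4):2479–2506, 2016.

[HKZ12] D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17, 2012. arXiv:1110.2842.

[McS01] F. McSherry. Spectral partitioning of random graphs. *Proceedings of FOCS*, 529–537, 2001.

[MDZ22] C. S. Mukherjee, N. Deorkar and J. Zhang. Capturing the denoising effect of PCA via compression ratio. arXiv:2204.10888.

[TWW23] X. T. Tong, W. Wang and Y. Wang. Uniform error bound for PCA matrix denoising. arXiv:2306.12690.

[Vu18] V. Vu. A simple SVD algorithm for finding hidden partitions. *Combinatorics, Probability and Computing* 27(1), 2018. arXiv:1404.3918.

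[Wed72] P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT* 12(1):99–111, 1972.

[ZZ22] A. Y. Zhang and H. Zhou. Leave-one-out singular subspace perturbation analysis for spectral clustering. arXiv:2205.14855.
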